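\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\med}{\operatorname{med}}

\title{Approximately Incentive-Compatible Nash Equilibrium Seeking in Aggregative Games over Switching Networks with Recurrent Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed Nash equilibrium seeking assumes that selfish players run a communication protocol faithfully. We determine on which networks this can be justified, for strongly monotone, Lipschitz aggregative games with bounded actions and contributions. The network may be directed, unbalanced and disconnected at every instant, provided that its links recur uniformly in time and their union is strongly connected and known to the designer. Algorithms are deterministic and use neither payments nor signatures. For fixed $k$, the worst-case long-run gain from a deviation by $k$ of the $N$ players can be made to vanish as $N$ grows if and only if deleting any $2k$ players leaves a strongly connected component of size $N-o(N)$. For one deviator and an undirected union graph, we find the optimal gain on every graph up to a constant factor. The upper bounds are attained by a continuous-time algorithm that converges exponentially to the exact equilibrium when nobody deviates.
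\end{abstract}

\section{Introduction}

In an aggregative game, each cost depends on the other players only through an average of their contributions. Distributed Nash equilibrium (NE) seeking algorithms let the players estimate this average by talking to their neighbors \cite{koshal}\cite{liang}. Building on the average tracker of \cite{kia}, Liu and Huang \cite{liuhuang} proved exponential convergence over jointly connected and weight-balanced networks.

In these results, the players are selfish in their actions and obedient in their messages. The algorithm of \cite{liuhuang} shows how much this asks of them. It needs certain private variables to sum to zero initially. By changing its own initial value, one player can bias everybody's estimate by an amount of its choice and profit from it, even on a complete graph (Remark~\ref{rem:attack}). We therefore ask on which networks there is an NE seeking algorithm that the players have almost no reason to disobey.

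Two lines of work bear on this question. In mechanism design, lying to a trusted center is known to bring little profit in large markets \cite{roberts} and in large aggregative games \cite{cummings}. Faithful distributed computation has been obtained with payments or penalties \cite{shneidman}\cite{tanaka}, and incentives against gradient manipulation in distributed optimization are studied in \cite{chenwang}. References \cite{monderer}\cite{renou} give 2-connectivity conditions for passing reports to a center that enforces the outcome. NE seeking has no such center. In fault tolerance, exact transmission despite $k$ arbitrary faults requires connectivity $2k+1$ \cite{dolev}\cite{sundaram}, and resilient NE seeking is studied in \cite{gadjov} under sufficient graph conditions. On special sparse graphs, more faults can be tolerated by giving up a few correct nodes \cite{dwork}\cite{upfal}. To our knowledge, the smallest achievable incentive to deviate has not been determined as a function of the network.

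Let $\varepsilon_k^*$ be the smallest worst-case long-run gain from a deviation by at most $k$ players, over all deterministic algorithms that reach the exact NE without payments or signatures. We consider bounded, Lipschitz, strongly monotone games, and networks whose links recur uniformly and form a known strongly connected union graph. The contributions are as follows.
\begin{enumerate}[(i)]
\item Let $\rho$ be the largest fraction of players that can be left outside the largest strongly connected component by deleting $2k$ players. Theorem~\ref{thm:1} shows that $\varepsilon_k^*$ lies between constant multiples of $\rho$ and $\sqrt{\rho}$ for fixed $k$. Hence the incentive to deviate can vanish if and only if $\rho\to0$. Neither exponent can be improved.
\item For $k=1$ and undirected union graphs, Theorem~\ref{thm:2} determines $\varepsilon_1^*$ up to a constant factor by an explicit graph invariant. Its order is $1/N$ on 3-connected graphs, $1/\sqrt N$ on subdivided complete graphs, and $1$ on rings and trees.
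\item In the setting of (ii), a gain of order $\varepsilon_1^*+1/m$ is attained with at most $20m^3$ aggregate-sized vectors per link, whatever the number of players.
\end{enumerate}

For the upper bounds, we embed a monotone circuit for averaging into the NE seeking dynamics. Some players cannot be protected from every liar, and the main work is to ensure that no coalition can mislead many of them. For the lower bounds, we adapt the covering argument of \cite{flm} so that many would-be deviators impersonate one another at once.

Section~\ref{sec:2} sets up the problem, Section~\ref{sec:3} proves the results, and Section~\ref{sec:4} concludes. The Appendix states two known facts about graphs.

\textbf{Notation} $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm, and $\B=[-1,1]^n$. $\Pi_X$ is the projection onto a closed convex set $X$, and $\med$ is the median of three numbers.

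\section{Preliminaries}\label{sec:2}

\subsection{Game theory}

Player $i\in\V=\{1,\dots,N\}$ chooses $x_i\in U_i\subset\mathbb{R}^n$ and has the cost
\begin{equation*}
f_i(x)=\bar f_i(x_i,\sigma(x)),\qquad \sigma(x)=\frac1N\sum_{j=1}^N\phi_j(x_j),
\end{equation*}
where $\bar f_i$ and $\phi_i:\mathbb{R}^n\to\mathbb{R}^n$ are continuously differentiable. The \emph{type} $(U_i,\phi_i,\bar f_i)$ is private. Let $U=U_1\times\dots\times U_N$ and
\begin{equation*}
J_i(x_i,s)=\nabla_{x_i}\bar f_i(x_i,s)+\tfrac1N\nabla\phi_i(x_i)\nabla_s\bar f_i(x_i,s).
\end{equation*}
The pseudo-gradient $F(x)$ stacks the vectors $J_i(x_i,\sigma(x))$.

\begin{assumption}\label{as:1}
Each $U_i$ is nonempty, closed and convex, and $f_i$ is convex in $x_i$. The map $F$ is $\mu$-strongly monotone and $\theta$-Lipschitz on $U$. Each $\phi_i$ is $l$-Lipschitz on $U_i$, and $J_i(x_i,\cdot)$ is $\hat\theta$-Lipschitz on $\B$ for $x_i\in U_i$.
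\end{assumption}

\begin{assumption}\label{as:2}
$U_i\subset\B$, $\phi_i(U_i)\subset\B$, and $\bar f_i(x_i,\cdot)$ is $L$-Lipschitz on $\B$ for $x_i\in U_i$.
\end{assumption}

Assumption~\ref{as:1} collects the conditions used in \cite{liuhuang}. Assumption~\ref{as:2} makes each player small relative to the population. We fix $n$ and constants $0<\mu\le1$, $\theta\ge3$ and $\hat\theta,l,L\ge1$, and consider the class of all games satisfying both assumptions. Put
\begin{equation*}
\kappa=\mu/\theta^2,\qquad \Lambda=L\sqrt n\,(2+8l\hat\theta/\mu).
\end{equation*}
The map $\mathcal T(x)=\Pi_U(x-\kappa F(x))$ is a contraction with modulus $q=(1-\mu^2/\theta^2)^{1/2}$, and its fixed point $x^*$ is the unique NE \cite{facchinei}. Note that $\kappa/(1-q)\le2/\mu$.

\subsection{Graph theory}

Let $a_{ij}(t)\in\{0,1\}$ be piecewise constant, with $a_{ij}(t)=1$ when player $i$ hears player $j$. The \emph{union graph} $\G$ has the edge $(j,i)$ if $a_{ij}$ is not identically zero.

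\begin{assumption}\label{as:3}
$\G$ is strongly connected, and there are $T,\tau>0$ such that $\int_t^{t+T}a_{ij}(t')dt'\ge\tau$ for every edge $(j,i)$ of $\G$ and every $t\ge0$.
\end{assumption}

This covers every periodic jointly strongly connected network. Unlike the assumption in \cite{liuhuang}, it requires each link to recur, but it does not require weight balance.

For $X\subset\V$, let $\partial X$ be the set of nodes outside $X$ with an edge into $X$. Let $c(\G-K)$ be the size of the largest strongly connected component after the nodes of $K$ are deleted. Fix an integer $k\ge1$, assume $N\ge8k$, and define
\begin{equation}\label{eq:rho}
\rho=\rho_{2k}(\G)=\max_{|K|\le2k}\Big(1-\frac{c(\G-K)}{N}\Big).
\end{equation}
Clearly $\rho\ge2k/N$.

We call $\G$ undirected if its edge set is symmetric. The two directions of a link need not be active together. In this case, let $p(W)$ be the total size of those components of $\G-W$ that have at most $N/2$ nodes and at most two neighbors in $W$. Define
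\begin{equation}\label{eq:gamma}
\gamma=\gamma(\G)=\frac1N+\max_{\emptyset\ne W\subset\V}\frac{p(W)}{N|W|}.
\end{equation}

\subsection{Algorithms and incentives}

An \emph{algorithm} assigns a deterministic causal rule to each player and each type. The rule turns received messages into an action $x_i(t)\in U_i$ and a message for each outgoing link. A message is delivered only while its link is active, and messages are a player's only source of information about the others. Messages and memory may have any size, and the rules may depend on the entire switching signal.

We require only that the rules be well posed in the following sense. Take finitely many copies of players, with any types, and feed each incoming link of each copy from some copy of the corresponding neighbor. Then there are signals on $[0,\infty)$ that obey all the rules. Discrete-time algorithms and globally Lipschitz differential equations have this property. All real-valued signals are taken to be measurable.

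A \emph{coalition} is a set $A$ of at most $k$ players. A \emph{run with coalition $A$} is any family of messages and actions $x_i(t)\in U_i$ in which the players outside $A$ obey their rules. An algorithm is \emph{exact} if $x(t)\to x^*$ in every run with $A=\emptyset$, for every game in the class. The \emph{gain} of $d\in A$ in a run is
\begin{equation}\label{eq:gain}
f_d(x^*)-\liminf_{t\to\infty}\frac1t\int_0^tf_d(x(t'))dt'.
\end{equation}
The gain of an algorithm is the supremum of \eqref{eq:gain} over games, coalitions, members and runs. Let $\varepsilon_k^*$ be the infimum of the gains of exact algorithms on the given network. For $k=1$, a gain of at most $\varepsilon$ means that obeying the algorithm is itself an ex post $\varepsilon$-Nash equilibrium for long-run costs.

\begin{remark}\label{rem:attack}
The tracker of \cite{liuhuang} is
\begin{align*}
\dot s_i&=-\alpha(s_i-\phi_i(x_i))-\beta\textstyle\sum_ja_{ij}(t)(s_i-s_j)-\nu_i,\\
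\dot\nu_i&=\alpha\beta\textstyle\sum_ja_{ij}(t)(s_i-s_j),
\end{align*}
with $\sum_i\nu_i(0)=0$. If player $d$ subtracts $\alpha Nb$ from $\nu_d(0)$, the others see an obedient run of the game in which $\phi_d$ is replaced by $\phi_d+Nb$. Take $n=1$, $\phi_i(x_i)=x_i$ and $\bar f_i=x_i^2/2+x_is-x_i$. By \cite[Theorem~1]{liuhuang}, every action tends to $(1-b)/(2+1/N)$. Choosing $b$ to make this limit $1/3$ gives player $d$ the cost $-1/6$, while its NE cost tends to $-1/8$ as $N\to\infty$. This profit does not vanish on any of the networks in \cite{liuhuang}.
\end{remark}

\section{Main Result}\label{sec:3}

We begin with the algorithm. A \emph{circuit} on $\G$ with input $v\in[-1,1]^N$ is a finite list of gates with values in $[-1,1]$. Each gate is owned by a player $i$ and is of one of three kinds:
\begin{enumerate}[1)]
\item the \emph{input gate} $v_i$;
\item a \emph{local gate}, which is a nondecreasing Lipschitz function of earlier gates of $i$;
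\item a \emph{link gate}, which copies an earlier gate of a player $j$ such that $(j,i)$ is an edge of $\G$.
\end{enumerate}
Each player has an output gate, which must equal $\bar v=\frac1N\sum_jv_j$ for every $v$. Sums formed by local gates are clipped to $[-1,1]$.

A circuit is \emph{$\eta$-robust} if each coalition $A$ is contained in a set $Z_A$ with $|Z_A|\le\eta N$ and the following property. For every $v$, however the gates of $A$ are overwritten by values in $[-1,1]$, the outputs of the players outside $Z_A$ are within $\eta$ of $\bar v$. Every circuit is $1$-robust, with $Z_A=\V$.

We apply a circuit to each of the $n$ coordinates of the inputs $\phi_i(x_i)$. Local gates are evaluated instantly, and each link gate $g$ is replaced by a state $z_g$. Player $i$ runs
\begin{subequations}\label{eq:alg}
\begin{align}
\dot x_i&=\delta\big(\Pi_{U_i}(x_i-\kappa J_i(x_i,s_i))-x_i\big),\\
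\dot z_g&=a_{ij}(t)\big(\Pi_{\B}(m_g)-z_g\big),\label{eq:link}
\end{align}
\end{subequations}
from any $x_i(0)\in U_i$ and $z_g(0)\in\B$. Here $s_i$ is its output gate, and $m_g$ is the value that player $j$ reports for the gate copied by $g$. The sets $U_i$ and $\B$ are forward invariant, and the rules are well posed.

\begin{lemma}\label{lem:dyn}
Under Assumptions~\ref{as:1}--\ref{as:3}, let the circuit be $\eta$-robust. There is $\delta^*>0$, common to all games in the class, such that the following hold for $0<\delta<\delta^*$.
\begin{enumerate}[1)]
\item If nobody deviates, then $x(t)\to x^*$ exponentially.
\item In every run with a coalition $A$, every $d\in A$ satisfies $\liminf_{t\to\infty}f_d(x(t))\ge f_d(x^*)-\Lambda\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constants $C,C_1,C_2$ below depend only on the circuit, $T$, $\tau$ and the class of games. Differential inequalities hold almost everywhere. Let $M=T/(1-e^{-\tau})$.

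1) Let $\bar g(x)$ be the value of gate $g$ in the static circuit with inputs $\phi_i(x_i)$. It is Lipschitz in $x$. For a link gate with coefficient $a=a_{ij}$, the error $e_g=z_g-\bar g(x)$ satisfies
\begin{equation}\label{eq:err}
\dot e_g=-ae_g+ab_g-\tfrac{d}{dt}\bar g(x),
\end{equation}
where $b_g$ is the error of the copied gate. Thus $\|b_g\|\le C\sum_{g'<g}\|e_{g'}\|$, the sum being over earlier link gates. The function
\begin{equation*}
w_g(t)=\int_t^\infty\exp\Big(-\int_t^{t'}a\Big)dt'
\end{equation*}
lies in $[1,M]$ and satisfies $\dot w_g=aw_g-1$. Hence
\begin{equation*}
\tfrac{d}{dt}(w_g\|e_g\|)\le-\|e_g\|+MC\Big(\sum_{g'<g}\|e_{g'}\|+\|\dot x\|\Big).
\end{equation*}
Define $c_g=1+MC\sum_{g'>g}c_{g'}$ backwards along the list of link gates. Then $V=\sum_gc_gw_g\|e_g\|$ and $E=\sum_g\|e_g\|$ are comparable, and $\dot V\le-E+C_1\|\dot x\|$.

The static outputs equal $\sigma(x)$, so $\dot x=\delta(\mathcal T(x)-x+\Delta)$ with $\|\Delta\|\le C_2E$. With $\tilde x=x-x^*$, this gives
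\begin{align*}
\|\dot x\|&\le\delta(2\|\tilde x\|+C_2E),\\
\tfrac{d}{dt}\|\tilde x\|&\le\delta\big(-(1-q)\|\tilde x\|+C_2E\big).
\end{align*}
For $c_0=(2C_1+1)/(1-q)$ we obtain
\begin{equation*}
\tfrac{d}{dt}(V+c_0\|\tilde x\|)\le-\delta\|\tilde x\|-\big(1-\delta C_2(C_1+c_0)\big)E,
\end{equation*}
which proves exponential convergence for small $\delta$.

2) Let $\bar g^\pm(x)$ be the static values when all gates of $A$ are set to $\pm1$. They depend only on the actions of obedient players, whose speeds are at most $2\sqrt n\,\delta$. We claim that the actual value $g(t)$ of each gate owned outside $A$ satisfies, in each coordinate,
\begin{equation}\label{eq:env}
\limsup_{t\to\infty}\big(g(t)-\bar g^+(x(t))\big)\le C\delta.
\end{equation}
We use induction along the list, enlarging $C$ at each step. The claim is trivial for input gates. It holds for link gates fed by $A$ because $z_g\in\B$. It passes through local gates because they are nondecreasing and Lipschitz. Any other link gate satisfies \eqref{eq:err} with $\bar g^+$ in place of $\bar g$. The claim then follows by variation of constants, since
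\begin{equation*}
\int_0^ta(t')e^{-\int_{t'}^ta}dt'\le1,\qquad\int_0^te^{-\int_{t'}^ta}dt'\le M.
\end{equation*}
The symmetric bound holds with $\bar g^-$. Take $\delta\le\eta/C$. Robustness gives $\|s_i-\sigma(x)\|_\infty\le2\eta+o(1)$ for $i\notin Z_A$.

Let $\hat x$ agree with $x$ outside $Z_A$ and with $x^*$ on $Z_A$. Then $\|\sigma(x)-\sigma(\hat x)\|_\infty\le2\eta$, so $\|s_i-\sigma(\hat x)\|\le4\sqrt n\,\eta+o(1)$ for $i\notin Z_A$. Comparing the dynamics of these players with the corresponding blocks of $\mathcal T(\hat x)$ yields
\begin{equation*}
\tfrac1\delta\tfrac{d}{dt}\|\hat x-x^*\|\le-(1-q)\|\hat x-x^*\|+4\kappa\hat\theta\sqrt{Nn}\,\eta+o(1).
\end{equation*}
Therefore $\limsup\|\hat x-x^*\|\le8\hat\theta\sqrt{Nn}\,\eta/\mu$, and
\begin{align*}
\|\sigma(x)-\sigma(x_d,x^*_{-d})\|&\le2\sqrt n\,\eta+\tfrac{l}{\sqrt N}\|\hat x-x^*\|\\
&\le\Lambda\eta/L+o(1).
\end{align*}
Assumption~\ref{as:2} and the NE inequality $f_d(x_d,x^*_{-d})\ge f_d(x^*)$ finish the proof.
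\end{proof}

We next construct robust circuits, first on arbitrary digraphs.

\begin{lemma}\label{lem:dir}
Every strongly connected $\G$ has a $D_k\sqrt\rho$-robust circuit, where $D_k$ depends only on $k$. If $\G-K$ is strongly connected whenever $|K|\le2k$, there is a $(4k/N)$-robust circuit.
\end{lemma}

\begin{proof}
For $r\notin K$, let $S_r(K)$ be the set of nodes that reach $r$ in $\G-K$, including $r$. We say that $K$ \emph{traps} $r$ if $|K|\le2k$, $r\notin K$ and $|S_r(K)|\le N/2$.

\emph{Step 1: the circuit.} For all $K$ with $|K|\le2k$ and all $r\notin K$, relay each $v_j$ with $j\in S_r(K)$ to $r$ along a path in $\G-K$. Let $r$ form $y_r^K=\frac1N\sum_{j\in S_r(K)}v_j$. Then $y_r^\emptyset=\bar v$, so a circuit exists. No coalition inside $K$ can alter $y_r^K$.

Suppose $\rho<1/2$. The set $S_r(K)$ is a union of strongly connected components of $\G-K$, and the largest component has at least $(1-\rho)N$ nodes. If $K$ traps $r$, then $S_r(K)$ misses this component. Thus
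\begin{equation}\label{eq:small}
|K\cup S_r(K)|\le\rho N,
\end{equation}
and $K$ traps at most $\rho N$ players. Otherwise $S_r(K)$ contains this component, and $|y_r^K-\bar v|\le\rho$.

Call a family $\mathcal A_r$ of coalitions avoiding $r$ \emph{safe} if $A\cup B$ does not trap $r$ for any $A,B\in\mathcal A_r$. Given a nonempty safe family, let $r$ form
\begin{equation*}
y_r=\min_{A\in\mathcal A_r}\max_{B\in\mathcal A_r}y_r^{A\cup B}
\end{equation*}
and output $\med(y_r-\rho,\,y_r^\emptyset,\,y_r+\rho)$. If $\mathcal A_r$ is empty, let $r$ output $y_r^\emptyset$.

Suppose $A_0\in\mathcal A_r$ deviates. Taking $A=A_0$ shows $y_r\le\bar v+\rho$, and taking $B=A_0$ shows $y_r\ge\bar v-\rho$. So the output is within $2\rho$ of $\bar v$. If nobody deviates, the same bounds show that the output equals $\bar v$.

Under the hypothesis of the second assertion, $\rho=2k/N$ and nobody is trapped. The family of all coalitions avoiding $r$ is then safe, and that assertion follows with $Z_A=A$.

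For the first assertion, set $h=1+2k\cdot16^k$ and $D_k=2^{(k+1)h+2}$. We may assume $(16^k+1)\rho\le1/2$, since otherwise $D_k\sqrt\rho\ge1$. It remains to find safe families such that each coalition is missing from at most $D_k\sqrt\rho N$ of them.

\emph{Step 2: extreme sets.} Call $K$ \emph{extreme} for $r$ if $K$ traps $r$, $K=\partial S_r(K)$, and no $K'$ with $|K'|\le|K|$ traps $r$ with $S_r(K')\supsetneq S_r(K)$.

At most $16^k$ sets are extreme for $r$. Otherwise, take $16^k+1$ of them, and let $Y$ be the complement of the union of the corresponding sets $K\cup S_r(K)$. By \eqref{eq:small}, $|Y|\ge N/2$. Hence every separator of $Y$ from $r$ with at most $2k$ nodes traps $r$. The chosen sets are therefore important separators, which contradicts Fact~\ref{fact:imp} in the Appendix.

Let $I(r)$ consist of $r$ and all nodes of its extreme sets, so that $|I(r)|\le h$. Put $I(A)=\bigcup_{j\in A}I(j)$.

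\emph{Step 3: if $K$ is extreme for $r$ and $j\in S_r(K)$, then $K_j=\partial S_j(K)$ is extreme for $j$.} Put $X=S_r(K)$. We have $K_j\subset K$ and $S_j(K_j)=S_j(K)\subset X$, so $K_j$ traps $j$. Suppose that some $H$ with $|H|\le|K_j|$ traps $j$ and that $Y=S_j(H)$ strictly contains $S_j(K)$. Every node of $Y$ reaches $j$ inside $Y$, so $Y$ contains a node of $K_j$. Hence $X\cup Y\supsetneq X$. The nodes of $K_j$ outside $Y$ belong to $H$, so
\begin{equation*}
\partial(X\cup Y)\subset(K\setminus K_j)\cup H.
\end{equation*}
This boundary has at most $|K|$ nodes. Moreover, every node of $X\cup Y$ reaches $r$ inside $X\cup Y$, and $|X\cup Y|\le2\rho N\le N/2$. Thus the boundary traps $r$, contradicting that $K$ is extreme.

\emph{Step 4: if $K$ traps $r$, then so does some $K'\subset I(r)\cap I(K)$.} Among the sets $H$ that trap $r$ and satisfy $|H|\le|K|$ and $S_r(H)\supset S_r(K)$, choose one for which $X=S_r(H)$ is maximal. Then $K'=\partial X$ is extreme for $r$, so $K'\subset I(r)$.

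Let $u\in K'\setminus K$. There is a path from $u$ to $r$ whose other nodes lie in $X$. Since $u\notin S_r(K)$, this path contains some $j\in K\cap X$. Then $u\in\partial S_j(K')$, and Step~3 gives $u\in I(j)$. Hence $K'\subset I(K)$.

\emph{Step 5: the families.} Call $P\subset\V$ \emph{popular} if $P\subset I(r)$ for more than $\sqrt\rho N$ players $r$. There are at most $2^h/\sqrt\rho$ popular sets. Put a coalition $A$ into $\mathcal A_r$ unless one of the following holds:
\begin{enumerate}[(a)]
\item $r\in A$;
\item some subset of $I(A)\cap I(r)$ is not popular;
\item $P\cup Q$ traps $r$ for some $P\subset I(A)$ and some popular $Q$.
\end{enumerate}
The set $I(A)$ has at most $2^{kh}$ subsets. So the number of players $r$ for which $A$ is excluded is at most
\begin{equation*}
k+2^{kh}\sqrt\rho N+2^{kh}\frac{2^h}{\sqrt\rho}\,\rho N\le D_k\sqrt\rho N.
\end{equation*}
Finally, suppose that $A,B\in\mathcal A_r$ and $A\cup B$ traps $r$. Take $K'$ from Step~4, and write $K'=P\cup Q$ with $P=K'\cap I(A)$ and $Q=K'\cap I(B)$. Since (b) fails for $B$, the set $Q$ is popular. Then (c) holds for $A$, a contradiction. Thus $\mathcal A_r$ is safe.
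\end{proof}

On undirected graphs, a different circuit gives a sharper bound with shorter messages.

\begin{lemma}\label{lem:undir}
Let $k=1$, and let $\G$ be undirected and connected. For every integer $m\ge1$, there is a $(24\gamma+12/m)$-robust circuit with at most $20\min\{m^3,N\}$ link gates on each directed edge.
\end{lemma}

\begin{proof}
If $\gamma>1/20$, it suffices to sum the inputs up a spanning tree and send the result back. So let $\gamma\le1/20$.

\emph{Step 1: clusters.} A \emph{pocket} is a nonempty connected set $X$ with $|X|\le N/2$ and $|\partial X|\le2$. Taking $W=\partial X$ in \eqref{eq:gamma} gives $|X|\le2\gamma N$.

Distinct maximal pockets $X,Y$ are disjoint and nonadjacent. Otherwise $X\cup Y$ is connected, so $\partial X$ meets $Y$ and $\partial Y$ meets $X$. Then $|\partial(X\cup Y)|\le2$ and $|X\cup Y|\le4\gamma N\le N/2$, contrary to maximality. Call the nodes that lie in no pocket \emph{heads}. All neighbors of a maximal pocket are heads.

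We assign the maximal pockets to heads as follows. Start with $W$ equal to the set of heads. The unassigned maximal pockets are components of $\G-W$, so their total size is at most $(\gamma N-1)|W|$. Hence some $w\in W$ is adjacent to unassigned pockets of total size at most $2(\gamma N-1)$. Assign these to $w$, remove $w$ from $W$, and repeat. Each head $w$ and its pockets form a connected \emph{cluster} $C_w$ with $|C_w|\le2\gamma N$.

Let $\G'$ be the graph on the heads in which two heads are adjacent if they are adjacent in $\G$ or form the boundary of a maximal pocket. Each edge $ww'$ of $\G'$ is realized by a path inside $C_w\cup C_{w'}$, and these paths are edge-disjoint.

The graph $\G'$ has at least $1/(2\gamma)\ge10$ nodes and is 3-connected. Indeed, delete at most two heads from $\G$. No remaining head lies in a pocket, so all of them lie in the unique component with more than $N/2$ nodes. A path between two of them in this component induces a path in $\G'$ that avoids the deleted heads.

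\emph{Step 2: the circuit.} Each head $w$ collects $y_w=\frac1N\sum_{i\in C_w}v_i$ along a spanning tree of its cluster. Give $w$ the weight $\omega(w)=|C_w|/N\le2\gamma$. Choose three heads as roots.

For each root $r$, take the three spanning trees of $\G'$ given by Fact~\ref{fact:trees}. List the heads in depth-first preorder of each tree. Cut each list into at most $m$ consecutive blocks of weight at most $1/m+2\gamma$. A \emph{cell} is a nonempty intersection of three blocks, one from each list. There are at most $\min\{m^3,N\}$ cells.

For each cell $Q$ and each tree, sum the values $y_w$, $w\in Q$, towards $r$, using only the tree paths from $Q$ to $r$. The root takes the median of the three results, clips it to $[-\omega(Q),\omega(Q)]$, and adds over the cells to obtain $\hat v_r$. It sends $\hat v_r$ down its three trees, and every other head takes the median of the three copies. Finally, each head takes the median over the three roots and passes it to its cluster as the output.

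Without deviations all outputs equal $\bar v$. Each directed edge carries at most $9\min\{m^3,N\}+11$ link gates.

\emph{Step 3: robustness.} Let the deviator lie in the cluster $C_w$, and take $Z_A=C_w$. The deviator can alter only values that start at or pass through $w$ in $\G'$. Fix a root $r\ne w$, and let $H_1,H_2,H_3$ be the sets of descendants of $w$ in its three trees, including $w$. The sets $H_c\setminus\{w\}$ are pairwise disjoint, and $H_c$ is an interval of the $c$th list that starts at $w$.

In each list, mark the blocks containing the first and last elements of $H_c$. An unmarked block lies inside $H_c\setminus\{w\}$ or is disjoint from $H_c$. So a cell formed by unmarked blocks meets at most one $H_c$, and its median is correct. The other cells have total weight at most $6(1/m+2\gamma)$. Therefore
\begin{equation*}
|\hat v_r-\bar v|\le24\gamma+12/m.
\end{equation*}
Every head other than $w$ recovers $\hat v_r$, because $w$ lies on at most one of its three paths from $r$. At least two roots differ from $w$, so every output outside $C_w$ satisfies the same bound.
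\end{proof}

The last lemma applies to all exact algorithms.

\begin{lemma}\label{lem:low}
We have $\varepsilon_k^*\ge k/(16N)$. Moreover, let $A_1,\dots,A_w$ be disjoint nonempty coalitions. Let $\mathcal X$ be a family of disjoint sets of other players, where each $X\in\mathcal X$ has two labels $a,b\in\{1,\dots,w\}$, possibly equal, with $\partial X\subset A_a\cup A_b$. Let $p_a$ be the total size of the sets having $a$ as a label. Then
\begin{equation}\label{eq:low}
\varepsilon_k^*\ge\frac1w\sum_{a=1}^w\frac{p_a(N-p_a-2|A_a|)}{N(N+1+p_a)}.
\end{equation}
\end{lemma}

\begin{proof}
We use only the first coordinate, and the market game
\begin{equation}\label{eq:market}
\phi_i(x_i)=x_i,\qquad\bar f_i(x_i,s)=x_i^2/2+x_is.
\end{equation}
A player is either \emph{flexible}, with $U_i=[-1,1]$, or \emph{fixed}, with $U_i$ a single point. All these games belong to the class. Suppose that $p$ players are flexible and the fixed actions sum to $N\zeta$. The first-order conditions show that each flexible player chooses $-N\zeta/(N+1+p)$ at the NE. Their joint contribution to $\sigma$ is
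\begin{equation}\label{eq:ystar}
y^*=-\frac{p\,\zeta}{N+1+p}.
\end{equation}

Fix an exact algorithm. For the first bound, let $k$ players be fixed at $1/2$ and let the other $p=N-k$ be flexible. The $k$ players send the messages prescribed for players fixed at $1$. By exactness and \eqref{eq:ystar}, each of them gains
\begin{equation*}
\frac12\cdot\frac{k}{2N}\cdot\frac{p}{N+1+p}\ge\frac{k}{16N}.
\end{equation*}

For \eqref{eq:low}, define a game $(a,\chi)$ for each $a\le w$ and $\chi=\pm1$. In it, the players in the sets with label $a$ are flexible, those in $A_a$ are fixed at $-\chi$, and all others are fixed at $\chi$. We build one system of obedient copies that contains a run of each of these $2w$ games.

For each game $(a,\chi)$, create a separate copy of every player fixed at $\chi$. For $X\in\mathcal X$ with labels $a\ne b$, create two flexible copies of $X$. One is shared by the games $(a,1)$ and $(b,-1)$, and the other by $(a,-1)$ and $(b,1)$. If both labels equal $a$, create one flexible copy, shared by $(a,1)$ and $(a,-1)$. Each game $(a,\chi)$ now has exactly one copy of each player outside $A_a$.

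Within each game, wire these copies according to $\G$. This causes no conflict at shared copies. Indeed, the edges inside $X$ are wired identically in both games. For $a\ne b$, the game with index $a$ supplies only the inputs to $X$ from $A_b$, and the game with index $b$ supplies only those from $A_a$. Feed all inputs that remain unconnected from one spare copy of the whole network.

By well-posedness, this system has a solution. The copies of the game $(a,\chi)$ form a run with coalition $A_a$, whose members send whatever these copies receive on the links from $A_a$.

Let $y_{a,\chi}(t)$ be the contribution of the flexible players to $\sigma$ in this run. Each member of $A_a$ has the cost $1/2-\chi\sigma$. By \eqref{eq:ystar}, its NE cost minus its cost at time $t$ equals
\begin{equation*}
\chi\,y_{a,\chi}(t)+\frac{p_a(N-p_a-2|A_a|)}{N(N+1+p_a)}.
\end{equation*}
Every flexible copy belongs to two games with opposite signs $\chi$. Hence $\sum_{a,\chi}\chi\,y_{a,\chi}(t)=0$ for all $t$. Averaging over time and over the $2w$ runs shows that, in some run, the gain is at least the right side of \eqref{eq:low}.
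\end{proof}

We can now characterize the networks on which the incentive to deviate can be made small.

\begin{theorem}\label{thm:1}
Under Assumptions~\ref{as:1}--\ref{as:3}, with $N\ge8k$,
\begin{equation}\label{eq:main1}
\frac{\rho_{2k}(\G)}{80}\le\varepsilon_k^*\le\Lambda D_k\sqrt{\rho_{2k}(\G)}.
\end{equation}
Thus, for fixed $k$ and any sequence of such networks, $\varepsilon_k^*\to0$ if and only if $\rho_{2k}(\G)\to0$. If $\G-K$ is strongly connected whenever $|K|\le2k$, then
\begin{equation*}
\frac{k}{16N}\le\varepsilon_k^*\le\frac{4\Lambda k}{N}.
\end{equation*}
The upper bounds are attained by \eqref{eq:alg}, with a circuit designed for $\G$ and small $\delta$, and this algorithm converges exponentially to $x^*$ when nobody deviates.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:dyn}, \ref{lem:dir} and \ref{lem:low}, only the left inequality in \eqref{eq:main1} remains. Let $K$ attain the maximum in \eqref{eq:rho}. It is nonempty because $\G$ is strongly connected. Put $N'=N-|K|\ge N/2$ and $b=N'-c(\G-K)$, so that $\rho N=b+|K|$.

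Suppose $b\ge4$. List the nodes of $\G-K$ by strongly connected components, in topological order with sources first. Consider the component containing the middle position. At most $N'/2$ nodes precede it, at most $N'/2$ follow it, and these two numbers add up to at least $b$. So some initial union $X$ of components, of size $p$, satisfies $\min\{p,N'-p\}\ge b/2$. Note that $\partial X\subset K$.

Split $K$ as evenly as possible into two coalitions, or use one coalition if $|K|=1$. Then $2|A_a|\le|K|+1$. Lemma~\ref{lem:low} with $\mathcal X=\{X\}$ gives
\begin{equation*}
\varepsilon_k^*\ge\frac{p(N'-p-1)}{2N^2}\ge\frac{p(N'-p)}{4N^2}\ge\frac{b}{32N}.
\end{equation*}
The same lemma gives $k\le16N\varepsilon_k^*$. Hence $b\le48N\varepsilon_k^*$, both for $b\ge4$ and for $b\le3$. It follows that $\rho N\le b+2k\le80N\varepsilon_k^*$.
\end{proof}

\begin{theorem}\label{thm:2}
Under Assumptions~\ref{as:1}--\ref{as:3}, let $\G$ be undirected, $k=1$ and $N\ge8$. Then
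\begin{equation}\label{eq:main2}
\frac{\gamma(\G)}{48}\le\varepsilon_1^*\le36\Lambda\,\gamma(\G).
\end{equation}
Moreover, for every integer $m\ge1$, there is an algorithm of the form \eqref{eq:alg} that converges exponentially to $x^*$ when nobody deviates, uses messages of dimension at most $20n\min\{m^3,N\}$ on each link, and has gain at most $\Lambda(24\gamma(\G)+12/m)$.
\end{theorem}

\begin{proof}
The last assertion follows from Lemmas~\ref{lem:dyn} and \ref{lem:undir}. Taking $m=\lceil1/\gamma\rceil$ gives the upper bound in \eqref{eq:main2}.

Let $W$ attain the maximum in \eqref{eq:gamma}. Among the components counted by $p(W)$, choose a family $\mathcal X$ of total size between $p(W)/4$ and $N/2$. If $p(W)\le N/2$, take all of them. Otherwise, take one of size at least $N/4$ if there is one, and if not, add components until the total reaches $N/4$.

Apply Lemma~\ref{lem:low} with the nodes of $W$ as singleton coalitions. Since $N-p_a-2\ge N/4$ and $N+1+p_a\le2N$,
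\begin{equation*}
\varepsilon_1^*\ge\frac{1}{|W|}\sum_a\frac{p_a}{8N}\ge\frac{p(W)}{32N|W|}.
\end{equation*}
Together with $\varepsilon_1^*\ge1/(16N)$, this gives $\gamma\le48\varepsilon_1^*$.
\end{proof}

\begin{remark}
A tree has $\gamma=1$, and a ring has $\gamma\ge1/2$. If their links are activated periodically in both directions, these networks satisfy the conditions of \cite{liuhuang}. Yet every exact algorithm on them leaves a gain bounded away from zero. A 3-connected graph has $\gamma=1/N$, so it is as good as the complete graph up to a constant factor.
\end{remark}

\begin{remark}
Both exponents in \eqref{eq:main1} are sharp already for $k=1$. On 3-connected graphs, $\varepsilon_1^*$ has the order of $\rho_2=2/N$. Now take a complete graph on $h\ge4$ hubs and place one extra player in the middle of every edge, so that $N=h(h+1)/2$. Here $\rho_2=3/N$. Choosing the hubs as $W$ gives $\gamma\ge1/h\ge1/\sqrt{2N}$. By the two theorems, $\varepsilon_1^*$ has the order of $\sqrt{\rho_2}$. Although two hubs can isolate only one player, a single hub can mislead many players by casting suspicion on a different hub for each.
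\end{remark}

\begin{remark}
Theorem~\ref{thm:1} remains true if each player, including a deviator, must broadcast the same message to all who hear it, as in \cite{liuhuang}. Its lower bound uses Lemma~\ref{lem:low} with $w\le2$. For $w=2$, all inputs from $A_a$ in the game $(a,\chi)$ can be taken from the game $(3-a,-\chi)$. For $w=1$, they all come from the spare copy. The lower bound in Theorem~\ref{thm:2} uses different messages for different neighbors. Switching gives a broadcasting player this ability whenever its outgoing links are active at different times.
\end{remark}

\section{Conclusion}\label{sec:4}

For bounded, Lipschitz, strongly monotone aggregative games on networks with uniformly recurrent links, we have given a necessary and sufficient graph condition for exact NE seeking with a vanishing long-run incentive to deviate. For one deviator on an undirected union graph, we have found the order of the optimal gain on every graph.

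The circuits are designed from the union graph, and we claim no convergence rate uniform in $N$. The circuit of Lemma~\ref{lem:dir} has $N^{O(k)}$ gates. For digraphs and larger coalitions, the order of $\varepsilon_k^*$ between the two bounds in \eqref{eq:main1} remains open in general. Finally, the lower bounds use markets with both buyers and sellers. Less connectivity may suffice if all players want to move the aggregate in the same direction, or if signatures are available.

\appendix

Let $Y$ be a nonempty set of nodes of a digraph, and let $r\notin Y$. A \emph{separator} of $Y$ from $r$ is a set $K$, disjoint from $Y\cup\{r\}$, that meets every path from $Y$ to $r$. It is \emph{important} if it is inclusion-minimal and no separator $K'$ with $|K'|\le|K|$ has $S_r(K')\supsetneq S_r(K)$. If $K=\partial S_r(K)$, the second condition implies the first. The notion is due to \cite{marx}. The following directed bound is stated with all edges reversed relative to its source.

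\begin{fact}[\cite{chitnis}]\label{fact:imp}
There are at most $4^j$ important separators of $Y$ from $r$ with at most $j$ nodes.
\end{fact}

An undirected graph is 3-connected if it has at least four nodes and stays connected when at most two nodes are deleted. The use of several spanning trees for reliable communication goes back to \cite{itai}.

\begin{fact}[\cite{cheriyan}\cite{zehavi}]\label{fact:trees}
For every node $r$ of a 3-connected graph, there are three spanning trees such that, for every other node $w$, the three tree paths from $w$ to $r$ are internally node-disjoint.
\end{fact}

\end{document}
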